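\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\T{\top}
\def\x{\times}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{The critical dimension of class encodings\\ in deep neural collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep neural collapse is the repetition of one rigid class geometry across the last layers of a classifier. With one-hot labels and many classes, it is known to be suboptimal in the deep ReLU unconstrained features model. We show that a change of class encoding restores it, and we find the largest dimension in which this is possible. For $K$ balanced classes, $L\geqslant2$ layers with unregularized biases and the mean squared error loss, this dimension is $K^{1/L}$, up to logarithmic factors. If $K\geqslant Cm^L\log K$ and the normalized weight decay is at most $c/m$, then for all but an exponentially small fraction of the tight encodings of dimension $m$, every global minimizer is exactly collapsed at every layer, however wide the network. If $m^L\geqslant CK\log^{L+1}K$, no encoding makes a collapse of dimension $m$ optimal in a wide network. Orthogonal binary codes of any dimension $m\geqslant2$ fail once $L\geqslant6$.
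\end{abstract}

\begin{IEEEkeywords}
Deep neural collapse, Class encoding, Low-rank bias
\end{IEEEkeywords}

\section{Introduction}

Neural collapse (NC) is the geometry that the last hidden layer of a classifier acquires late in training: the features of each class merge into one point, and these points, once centered, form a simplex equiangular tight frame (ETF) \cite{Papyan}. Similar patterns have been measured in earlier layers, both in classification \cite{Rangamani23} and in regression \cite{Rangamani26}. This is called \emph{deep neural collapse} (DNC).

Most explanations use the \emph{unconstrained features model} (UFM) \cite{Mixon,Fang}, in which the input of the last layers is a free variable. For the mean squared error (MSE) loss, collapse has been studied with one layer \cite{Zhou} and two layers \cite{Tirer}, and proved optimal for deep linear models \cite{Dang} and for deep ReLU models with two classes \cite{Sukenik23}. With more classes, the picture breaks down. In the bias-free ReLU model with $L$ layers and $K$ classes, networks of lower rank beat DNC if $L\geqslant4$ and $K\geqslant6$, or if $L=3$ and $K\geqslant10$ \cite{Sukenik24}. Analogous results hold for the cross-entropy loss \cite{Garrod24,Garrod26}. For many classes and many nonlinear layers, the optimality results that we know at hidden layers concern variability collapse only \cite{Sukenik24,Zangrando}.

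These theoretical works use one-hot labels. Massion, Makhlouf and Massart \cite{Massion} recently treated the encoding as a variable of the one-layer model. They showed that an unregularized bias centers the labels, observed that the collapsed geometry mirrors the geometry of the labels, and asked which encodings produce it. This suggests a question about depth: is the failure of DNC a property of deep networks, or of one-hot labels?

In this paper, we show that the answer depends on the dimension $m$ of the encoding, with a threshold at $m=K^{1/L}$ up to logarithmic factors (Theorem~\ref{thm:main}). Below the threshold and under weak weight decay, a random tight encoding forces every layer of every global minimizer to be an exact copy of the encoding, up to similarity. Above it, no encoding does so in a wide network. The usual collapse in dimension $K-1$ thus corresponds to $L=1$ in a general law. The positive half is our main contribution. We know of no earlier proof that DNC is globally optimal for ReLU models of any depth in a dimension that grows with $K$. With one sample per class, the theorem also gives a sample-size threshold for regression with whitened Gaussian targets; optimality for several targets is left open in \cite{Rangamani26}.

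The paper is organized as follows. Section~\ref{sec:prelim} defines the model. Section~\ref{sec:threshold} states the threshold and proves the negative results. Section~\ref{sec:positive} proves exact collapse below the threshold.

\section{Preliminaries}\label{sec:prelim}

There are $K\geqslant2$ classes with $n$ samples each, and $N=nK$. The columns of the encoding $\bar Y\in\R^{d_y\x K}$ are the labels of the classes, and $Y=\bar Y\otimes1_n^\T$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $s_1\geqslant s_2\geqslant\cdots$ for singular values, and $\sr(W)=\|W\|^2/\|W\|_2^2$ for the stable rank. For a matrix with $K$ columns, let
\[
M^\circ:=\frac1{\sqrt K}\,M\Bigl(I_K-\frac{1_K1_K^\T}{K}\Bigr).
\]
The positive constants $C,c$ depend only on $L$ and may change from line to line.

Let $\sigma$ be the ReLU. Given free features $H\in\R^{d\x N}$, weights $W_1,\dots,W_{L-1}\in\R^{d\x d}$ and $W_L\in\R^{d_y\x d}$, and biases $b_l$, set
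\[
X_0=H,\quad Z_l=W_lX_{l-1}+b_l1_N^\T,\quad X_l=\sigma(Z_l).
\]
The output is $Z_L$. The deep UFM is
\begin{equation}\label{eq:UFM}
\min\ \frac1{2N}\|Z_L-Y\|^2+\frac{\lambda_H}2\|H\|^2+\sum_{l=1}^L\frac{\lambda_l}2\|W_l\|^2,
\end{equation}
with $\lambda_H,\lambda_l>0$. This is the model of \cite{Sukenik24} with unregularized biases added. For $L=1$, it is the unregularized-bias model of \cite{Massion}.

\begin{definition}[Shifted tight frame]\label{def:STF}
A matrix $M$ with $K$ columns is a shifted tight frame (STF) of dimension $m\geqslant1$ if
\[
M^\circ=\alpha PE,
\]
where $\alpha>0$, $P^\T P=I_m$ and $EE^\T=I_m$. We call $\alpha$ its \emph{scale}. Its \emph{shape} is the row space of $E$, an $m$-dimensional subspace of $1_K^\perp$.
\end{definition}

Two STFs have the same shape exactly when they differ by an isometry and a dilation. For $m=K-1$ the only shape is that of the simplex ETF. One-hot labels, smoothed labels and all the shifted simplex ETFs of \cite{Massion} have this shape.

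\begin{definition}[DNC]
A network exhibits DNC of dimension $m$ if the following hold for $0\leqslant l<L$.
\begin{itemize}
\item $\mathcal{DNC}1$: $X_l=\bar X_l\otimes1_n^\T$ for some $\bar X_l\in\R^{d\x K}$.
\item $\mathcal{DNC}2$: the $\bar X_l$ are STFs of dimension $m$ with a common shape.
\item $\mathcal{DNC}3'$: $W_{l+1}^\T W_{l+1}$ is a positive multiple of $\bar X_l^\circ\bar X_l^{\circ\T}$.
\end{itemize}
\end{definition}

The last property is the rotation-invariant self-duality of \cite{Massion}, applied at each layer.

\begin{lemma}\label{lem:basic}
Problem \eqref{eq:UFM} has global minimizers. Moreover:
\begin{enumerate}
\item[(i)] By changing only the biases, and without changing $Z_L$, one can ensure that each row of $Z_1,\dots,Z_{L-1}$ has a nonpositive entry and a nonnegative entry.
\item[(ii)] Keeping any one sample per class in a global minimizer gives a global minimizer of the problem with $n=1$ and the same value of $N\lambda_H$.
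\item[(iii)] A global minimizer with nonconstant output minimizes $\mathcal P:=\frac1N\|H\|^2\prod_l\|W_l\|^2$ among all networks whose MSE is no larger.
\end{enumerate}
\end{lemma}
\begin{proof}
If a row is positive, lower its bias until its minimum is zero and compensate in the next bias. If it is negative, raise its bias until its maximum is zero. This proves (i). Biases normalized in this way are bounded on sublevel sets, which gives existence. For fixed weights and biases the objective separates over the samples, which gives (ii).

Multiplying $H,W_1,\dots,W_L$ by $a_0,\dots,a_L>0$, and $b_l$ by $a_0\cdots a_l$, multiplies $Z_L$ by $a_0\cdots a_L$. By the AM--GM inequality, the infimum of the regularizer over the rescalings that preserve $Z_L$ is a fixed multiple of $\mathcal P^{1/(L+1)}$. This gives (iii).
\end{proof}

We will often use the inequality
\begin{equation}\label{eq:firm}
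(\sigma(x)-\sigma(y))^2+(\sigma(-x)-\sigma(-y))^2\leqslant(x-y)^2.
\end{equation}
Averaged over pairs of columns, it gives
\begin{equation}\label{eq:firm2}
\|\sigma(Z)^\circ\|^2+\|\sigma(-Z)^\circ\|^2\leqslant\|Z^\circ\|^2.
\end{equation}

We also need three standard facts. The first two are in \cite{Vershynin}. The third is the dual form \cite{Bobkov} of Talagrand's transport inequality. Here $\xi$ is a standard Gaussian vector, $\Xi$ is a standard Gaussian $r\x s$ matrix, and $w(\mathcal S)=\E\sup_{x\in\mathcal S}\langle\xi,x\rangle$ is the Gaussian width.
\begin{itemize}
\item[(G1)] With probability at least $1-2e^{-t^2/2}$, $\|\Xi\|_2\leqslant\sqrt s+\sqrt r+t$ and, if $r\leqslant s$, $s_r(\Xi)\geqslant\sqrt s-\sqrt r-t$.
\item[(G2)] The width does not increase under $1$-Lipschitz maps. A union of $J$ subsets of the ball of radius $2$ has width at most the largest of their widths plus $C\sqrt{\log J}$. If $\mathcal S$ lies in the unit ball, then $\E\sup_{x\in\mathcal S}\|\Xi x\|^2\leqslant C(r+w(\mathcal S)^2)$.
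\item[(G3)] If $\phi\geqslant0$ is continuous, then
\[
\E\exp\inf_y\bigl[\phi(y)+\tfrac12\|y-\xi\|^2\bigr]\leqslant\exp\E\phi(\xi).
\]
\end{itemize}

\section{From simplex ETFs to short codes:\\ the role of depth}\label{sec:threshold}

\subsection{The critical dimension}

For an STF encoding of scale $\alpha$, define the normalized weight decay
\[
\lambda:=\bigl(N\lambda_H\lambda_1\cdots\lambda_L\,\alpha^{-2L}\bigr)^{1/(L+1)}.
\]
For $L=1$ and one-hot labels, this is the parameter $K\sqrt{n\lambda_1\lambda_H}$ of \cite{Zhou,Massion}.

\begin{theorem}\label{thm:main}
For each $L\geqslant2$ there are $C_0,c_0>0$ such that the following hold for all $1\leqslant m<K$.
\begin{enumerate}
\item[(a)] Let $K\geqslant C_0m^L\log K$, and draw a shape of dimension $m$ uniformly at random. With probability at least $1-e^{-c_0K}$, for every encoding of this shape, every $n$, every $d\geqslant m$ and all regularization parameters with $\lambda\leqslant c_0/m$, every global minimizer of \eqref{eq:UFM} exhibits DNC of dimension $m$, with the shape of the encoding.
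\item[(b)] Let $m^L>8K\log_2^{L+1}(4K)$ and $d\geqslant4K$. For every encoding, tight or not, and all regularization parameters, no global minimizer of \eqref{eq:UFM} exhibits DNC of dimension $m$.
\end{enumerate}
\end{theorem}

The exponent comes from two competing networks. Take $\alpha=1$. Carrying the labels linearly through all layers has $\mathcal P=m^{L+1}$. Carrying only the class index, and looking up the label at the end, has $\mathcal P$ of order $mK$ up to logarithms. Part (a) says that once the first cost is below the second by a logarithmic factor, no nonlinear network of any width improves on it at all.

\subsection{Failure of collapse in high dimension}

The idea of keeping the rank low until the last ReLU is from \cite{Sukenik24}, and that of bounding stable ranks through a competing network is from \cite{Timor}. We implement the lookup on a hypercube.

\begin{lemma}\label{lem:cube}
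Let $q\geqslant3$ be odd. All squared singular values of the matrix $(\sigma(\langle v,x\rangle-1))_{v,x\in\{\pm1\}^q}$ are at least $2^q/(8q)$.
\end{lemma}
\begin{proof}
The matrix is symmetric, with eigenvalues $2^q\hat g(S)$, where $\hat g(S)$ are the Fourier--Walsh coefficients of $g(x)=\sigma(\sum_ix_i-1)$. Write $q=2a+3$ and $s=x_3+\dots+x_q$. The event $\{x_1=x_2=1,\ s\geqslant1\}$ shows that $\hat g(\emptyset)\geqslant1/4$. Also $\hat g(\{1\})=\Pr(x_2+s\geqslant2)\geqslant1/4$.

Now let $|S|=j+2$. Averaging $x_1x_2g$ over $x_1,x_2$ gives $\frac12\mathbf 1_{s=1}$. When $s=1$, the sum of all multilinear monomials of degree $j$ in $x_3,\dots,x_q$ is the coefficient of $z^j$ in $(1-z^2)^a(1+z)$. By symmetry,
\[
|\hat g(S)|=\frac{\Pr(s=1)}2\binom a{\lfloor j/2\rfloor}\Big/\binom{2a+1}j .
\]
With $u=\lceil j/2\rceil$ and $u'=a+1-u$,
\[
\binom{2a+1}j\Big/\binom a{\lfloor j/2\rfloor}=\frac{(2u+2u'-1)!!}{(2u-1)!!\,(2u'-1)!!}\leqslant2^{a+1}.
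\]
Indeed, for fixed $u+u'$ the ratio is largest when $|u-u'|\leqslant1$. For $u'=u$ it equals $\prod_{0\leqslant i<u}\frac{(4i+1)(4i+3)}{(2i+1)^2}\leqslant4^u$, and passing to $u'=u+1$ multiplies it by at most $2$. Since $\Pr(s=1)\geqslant1/(2\sqrt q)$, we get $\hat g(S)^2\geqslant2^{-q}/(8q)$ for all $S$.
\end{proof}

\begin{theorem}\label{thm:rank}
Let $L\geqslant2$ and $d\geqslant4K$. For any encoding, every global minimizer of \eqref{eq:UFM} with nonzero weights satisfies
\[
\prod_{l=1}^L\sr(W_l)\leqslant8K\log_2^{L+1}(4K).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(ii), take $n=1$. The output is nonconstant, since zero weights would otherwise be better. By \eqref{eq:firm2}, $\|Z_L^\circ\|\leqslant\|H^\circ\|\prod_l\|W_l\|_2$, so
\begin{equation}\label{eq:Plower}
\mathcal P\geqslant\|Z_L^\circ\|^2\prod_l\sr(W_l).
\end{equation}
Choose an odd $q\geqslant3$ with $K\leqslant2^q\leqslant4K$. We build a competitor, padding with zeros to width $d$. Its free features are $K$ distinct vertices $x\in\{\pm1\}^q$. Its first $L-2$ layers have weights $I_q$, and biases that keep the neurons active. Layer $L-1$ computes $\sigma(\langle v,x\rangle-1)$ for every vertex $v$, so its weights have squared norm $q2^q$. Call the resulting feature matrix $X$.

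By Lemma~\ref{lem:cube}, the last weight matrix $\sqrt KZ_L^\circ X^+$ and a bias reproduce $Z_L$, with squared norm at most $8qK2^{-q}\|Z_L^\circ\|^2$. The competitor thus has $\mathcal P\leqslant8Kq^{L+1}\|Z_L^\circ\|^2$. We conclude by \eqref{eq:Plower} and Lemma~\ref{lem:basic}(iii).
\end{proof}

Under DNC of dimension $m$, each $W_l$ has stable rank $m$. This proves Theorem~\ref{thm:main}(b). In turn, part (a) shows that Theorem~\ref{thm:rank} is optimal up to logarithms.

\subsection{Failure of collapse for binary codes}

Low dimension and tightness alone do not suffice. Binary output codes \cite{Dietterich} give counterexamples for arbitrarily large $K$.

\begin{proposition}\label{prop:binary}
Let $L\geqslant6$ and $d>m\geqslant2$. Let the rows of $\bar Y\in\{\pm1\}^{m\x K}$ be orthogonal to each other and to $1_K$. Then no global minimizer exhibits DNC of dimension $m$.
\end{proposition}
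\begin{proof}
Suppose that one does. Take $n=1$ and write $\|Z_L^\circ\|=\theta\sqrt m>0$. Its MSE is at least that of the output $\theta\bar Y$, and $\mathcal P\geqslant\theta^2m^{L+1}$ by \eqref{eq:Plower}. By Lemma~\ref{lem:basic}(iii) and rescaling, it suffices to produce the output $\bar Y$ with $\mathcal P<m^{L+1}$.

The first two rows take each of the four sign patterns equally often. These patterns are the values at $h\in\{\pm1,\pm3\}$ of
\[
e_1\sigma(h+3)+(e_2-e_1)\sigma(h+1)-(e_1+e_2)(\sigma(h-1)+1).
\]
Carry the scalar $h$ through the first $L-2$ layers, and balance the incoming and outgoing weights of these three neurons. This subnetwork has $\mathcal P=5(1+2\sqrt2)^2<2^{L+1}$, so it can be rescaled to make each of the $L+1$ factors of $\mathcal P$ smaller than $2$. Carrying the other rows linearly, in parallel, adds $m-2$ to each factor.
\end{proof}

\section{Exact collapse for random short encodings}\label{sec:positive}

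We prove Theorem~\ref{thm:main}(a) in two stages. A deterministic argument shows that a minimizer whose weights are close to partial isometries of rank $m$ is exactly collapsed. A likelihood argument then shows that a random encoding admits no other minimizer.

\subsection{Normalization}

Let $G$ be a standard Gaussian $m\x K$ matrix with column mean $\bar g$. Set $A=(G^\circ G^{\circ\T})^{1/2}$ and $E=A^{-1}G^\circ$, so that
\[
G=\sqrt KAE+\bar g1_K^\T .
\]
The row space of $E$ is a uniformly random shape. Call $G$ \emph{regular} if $\frac12I\preceq A\preceq2I$ and $\|G\|_2\leqslant3\sqrt K$.

Take $n=1$ and $\bar Y^\circ=\alpha PE$. The bias $b_L$ absorbs the mean label. At a minimizer the range of $W_L$ lies in that of $P$, since projecting would otherwise lower the objective. We may therefore assume $\bar Y=\alpha\sqrt KE$.

For $\lambda\leqslant1/4$ there is $\mu\in(0,4\lambda]$ with $\mu=\lambda(1+\mu)^{2L/(L+1)}$. Substitute $a_0H$ for $H$ and $a_lW_l$ for $W_l$, where $N\lambda_Ha_0^2=\lambda_la_l^2$ for all $l$ and $a_0\cdots a_L=\alpha/(1+\mu)$. Up to a positive factor and an additive constant, the objective becomes
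\begin{align}
\mathcal E={}&\frac{\|R\|^2}\mu-2\langle R,E\rangle+\frac{\|H\|^2}K\nonumber\\
&+\sum_l\|W_l\|^2-(L+1)m,\label{eq:E}
\end{align}
where $R=Z_L/\sqrt K-E$. The network with $H=\sqrt KE$, identity weights and active neurons achieves $R=0$ and $\mathcal E=0$. Every minimizer thus has $\mathcal E\leqslant0$. Since $2\langle R,E\rangle\leqslant\|R\|^2/(2\mu)+2\mu m$, it satisfies
\begin{equation}\label{eq:budget}
\frac{\|R\|^2}{2\mu}+\frac{\|H\|^2}K+\sum_l\|W_l\|^2\leqslant(L+1+2\mu)m.
\end{equation}
It also satisfies
\begin{equation}\label{eq:balance}
H=\sqrt KH^\circ,\qquad W_1^\T W_1=H^\circ H^{\circ\T}.
\end{equation}
The first identity holds because the mean of $H$ can be moved into $b_1$. The second follows by differentiating along $(W_1e^{-tB},e^{tB}H)$ for symmetric $B$.

The distance from a matrix $W$ to the partial isometries of rank $m$ is given by
\[
\dist(W)^2=\sum_{i\leqslant m}(s_i(W)-1)^2+\sum_{i>m}s_i(W)^2.
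\]
Set $\Delta=\sum_{l=1}^L\dist(W_l)^2$. For $1\leqslant l<L$, set
\[
M_l=\sigma(-Z_l),\qquad\delta_l=\|Z_l^\circ\|^2-\|X_l^\circ\|^2 .
\]
Then $X_l=Z_l+M_l$, and $\|M_l^\circ\|^2\leqslant\delta_l$ by \eqref{eq:firm2}.

\subsection{From approximate to exact collapse}

Call $E$ \emph{$(\eta,\nu)$-spread} if every submatrix of at most $\nu K$ of its columns has spectral norm at most $\eta$.

\begin{proposition}\label{prop:local}
There is $\eta_1=\eta_1(L)>0$ and, for each $\nu\in(0,1)$, there is $\Delta_0=\Delta_0(L,\nu)>0$ with the following property. If $E$ is $(\eta_1,\nu)$-spread and $\mu\leqslant\Delta_0$, then every global minimizer of \eqref{eq:E} with $\Delta\leqslant\Delta_0$ satisfies
\[
X_{l-1}^\circ=P_{l-1}E,\qquad W_l=P_lP_{l-1}^\T\qquad(1\leqslant l\leqslant L),
\]
where $P_l^\T P_l=I_m$ for all $l$ and $P_L=I_m$.
\end{proposition}
\begin{proof}
Let $\eps^2=\Delta+\sum_l\delta_l+\|R\|^2$ and $\Pi_E=I-E^\T E$. We take $\eta_1\leqslant1/4$ and $\Delta_0\leqslant1$, and show that $\eps=0$.

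\emph{Step 1: all layers are close to the encoding.} We claim that each $X$ among $X_0^\circ,\dots,X_{L-1}^\circ,Z_1^\circ,\dots,Z_L^\circ$ satisfies
\begin{equation}\label{eq:close}
\|X\Pi_E\|+\dist(XE^\T)+\dist(X)\leqslant C\eps.
\end{equation}
Let $Q_0$ and $\bar W_l$ be partial isometries of rank $m$ nearest to $H^\circ$ and $W_l$, and let $Q_l=\bar W_lQ_{l-1}$. We have $\dist(H^\circ)=\dist(W_1)$ by \eqref{eq:balance}, $\|W_l\|_2\leqslant2$ and $\|Q_l\|_2\leqslant1$. By induction, $X_l^\circ$ and $Z_l^\circ$ are within $C\eps$ of $Q_l$. In particular $\|Q_L-E\|\leqslant C\eps$.

The projectors $Q_0^\T Q_0$ and $E^\T E$ have equal rank, and $Q_L=Q_LQ_0^\T Q_0$. Hence
\[
\|Q_l\Pi_E\|\leqslant\|Q_0\Pi_E\|=\|E(I-Q_0^\T Q_0)\|\leqslant C\eps .
\]
Also $s_i(Q_LE^\T)\leqslant s_i(Q_lE^\T)\leqslant1$, so $\dist(Q_lE^\T)\leqslant\|Q_LE^\T-I\|\leqslant C\eps$. This bounds the first two terms of \eqref{eq:close}. The third is at most their sum.

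\emph{Step 2: $\eps$ is small.} Let $w_i$ and $x_i$ be the singular values of $W_l$ and $X_{l-1}^\circ$. For $i>m$ we have $w_i\leqslant1$. Von Neumann's trace inequality, Cauchy--Schwarz and \eqref{eq:close} give
\begin{align*}
\|Z_l^\circ\|^2-\|X_{l-1}^\circ\|^2&\leqslant\sum_{i\leqslant m}(w_i^2-1)\bigl(1+(x_i^2-1)\bigr)\\
&\leqslant\|W_l\|^2-m+C\sqrt\Delta(\eps+\eps^2).
\end{align*}
Sum over $l$ and use
\begin{equation}\label{eq:output}
\|Z_L^\circ\|^2\geqslant2\langle Z_L^\circ,E\rangle-m=m+2\langle R,E\rangle .
\end{equation}
This gives $\sum_l\delta_l+\|R\|^2/\mu\leqslant\mathcal E+C\sqrt\Delta(\eps+\eps^2)$. Since $\mathcal E\leqslant0$, we get $\eps^2\leqslant C\Delta$ when $\Delta_0$ is small.

\emph{Step 3: the ReLU barely changes Gram matrices.} Let $\Gamma(X)=EX^\T XE^\T$, $\Lambda=2/\sqrt\nu$ and $\kappa=\eta_1^2/(4\Lambda^4)$. We claim that
\begin{equation}\label{eq:gram}
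\|\Gamma(X_l^\circ)-\Gamma(Z_l^\circ)\|\leqslant C(\eta_1\eps+\eps^2/\kappa).
\end{equation}
Write $\av$ and $\var$ for the mean and variance of the entries of a vector. Every nonnegative $u\in\R^K$ satisfies
\begin{equation}\label{eq:spread}
\|Eu\|/\sqrt K\leqslant\eta_1\sqrt{\var(u)}+\Lambda\av(u).
\end{equation}
To see this, center $u$, which does not change $Eu$. The centered entries have mean absolute value at most $2\av(u)$. At most $\nu K$ of them exceed $2\av(u)/\nu$ in absolute value, and these give the first term. The others form a vector of norm at most $\sqrt K\Lambda\av(u)$.

For a row $z$ of $Z_l$, put $z_\pm=\sigma(\pm z)$, $v=\var(z)$, $a=Ez_+/\sqrt K$, $a'=Ez/\sqrt K$ and
\[
\delta=v-\var(z_+)=\var(z_-)+2\av(z_+)\av(z_-).
\]
Then $\|a'\|^2\leqslant v$ and $\|a\|^2\leqslant v-\delta$. The matrix in \eqref{eq:gram} is the sum of $aa^\T-a'a'^\T$ over the rows, and
\[
\sum(v-\|a\|^2)=\delta_l+\|X_l^\circ\Pi_E\|^2\leqslant C\eps^2.
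\]
So the rows with $v-\|a\|^2\geqslant\kappa v$ contribute at most $C\eps^2/\kappa$ to \eqref{eq:gram}.

Any other row has $\|a\|\geqslant\sqrt v/2>0$ and $\delta\leqslant\kappa v$. Applying \eqref{eq:spread} to $z_+$ gives $\av(z_+)\geqslant\sqrt v/(4\Lambda)$. Therefore $\av(z_-)\leqslant2\Lambda\delta/\sqrt v\leqslant2\Lambda\sqrt{\kappa\delta}$. Applying \eqref{eq:spread} to $z_-$ now gives $\|a-a'\|\leqslant2\eta_1\sqrt\delta$. As $X_l^\circ E^\T$ and $Z_l^\circ E^\T$ have spectral norm at most $C$, these rows contribute at most $C\eta_1\sqrt{\delta_l}$ in total. This proves \eqref{eq:gram}.

\emph{Step 4: a determinant inequality.} Let $\psi(\Gamma)=\tr\Gamma-m-\log\det\Gamma\geqslant0$ and
\begin{align*}
\Phi(X)&=\|X\|^2-\psi(\Gamma(X))\\
&=m+\log\det\Gamma(X)+\|X\Pi_E\|^2 .
\end{align*}
By \eqref{eq:close}, all our Gram matrices are within $C\eps$ of $I$, and there $\|\nabla\psi\|\leqslant C\eps$. So \eqref{eq:gram} gives
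\[
\Phi(X_l^\circ)\leqslant\Phi(Z_l^\circ)-\delta_l+C(\eta_1+\eps/\kappa)\eps^2.
\]
Multiplication by $W_l$ increases $\log\det\Gamma$ by at most
\[
\sum_{i\leqslant m}\log w_i^2\leqslant\sum_{i\leqslant m}2(w_i-1)=\|W_l\|^2-m-\dist(W_l)^2.
\]
It increases $\|X\Pi_E\|^2$ by at most $C\eps^3$, because $\|W_l\|_2\leqslant1+\eps$. At the two ends, $\Phi(H^\circ)\leqslant\|H^\circ\|^2$, while $Z_L^\circ E^\T=I+RE^\T$ and \eqref{eq:output} give $\Phi(Z_L^\circ)\geqslant m+2\langle R,E\rangle-C\|R\|^2$. Chaining these bounds,
\[
\Delta+\sum_l\delta_l+\Bigl(\frac1\mu-C\Bigr)\|R\|^2\leqslant\mathcal E+C\Bigl(\eta_1+\frac\eps\kappa\Bigr)\eps^2 .
\]
Choose $\eta_1$ small and then $\Delta_0$ small. By Step 2, we obtain $\eps^2\leqslant\eps^2/2$, so $\eps=0$.

By \eqref{eq:close}, $X_l^\circ=P_lE$ with $P_l^\T P_l=I_m$. Since $M_l^\circ=0$ and $R=0$, we have $W_lP_{l-1}=P_l$, with $P_L=I_m$. Finally $\|W_l\|^2=m$ forces $W_l=P_lP_{l-1}^\T$.
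\end{proof}

\subsection{A complexity bound independent of the width}

The next two lemmas limit how much a network can memorize. The first adapts the layer-peeling argument of norm-based generalization bounds \cite{Neyshabur,Golowich}, working modulo a subspace.

Let $\mathcal V\subset\R^K$ be a subspace of dimension $q\geqslant1$, and let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$. Set $\mathcal C_0=\{0\}$. Let $\mathcal C_l$ be the closed convex hull of the vectors of norm at most one that have the form
\[
\pm\Pi\sigma(a+x),\qquad a\in\mathcal V,\quad x\in\mathcal C_{l-1}.
\]
By induction, these sets increase with $l$.

\begin{lemma}\label{lem:width}
We have $w(\mathcal C_L)\leqslant C\sqrt{q\log K}$.
\end{lemma}
\begin{proof}
Let $a'$ be $a$ with its entries clipped to $[-1,1]$. As $\|x\|\leqslant1$,
\[
\Pi\sigma(a+x)=\Pi\sigma(a)+\Pi[\sigma(a'+x)-\sigma(a')].
\]
The second term has norm at most $1$, so the first has norm at most $2$. The hyperplanes $a_k\in\{-1,0,1\}$ cut $\mathcal V$ into at most $(3K+1)^q$ cells. On each cell, $\sigma(a)$ is linear and $a'$ is affine. The first terms thus lie in that many subspaces of dimension at most $q$, and have width at most $C\sqrt{q\log K}$ by (G2).

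The vectors $a'$ have norm at most $\sqrt K$ and lie in that many affine subspaces of dimension at most $q$. They therefore have a $K^{-1/2}$-net of size $K^{Cq}$. Passing to the net changes the width of the second terms by at most $2$. For fixed $a'$, the second term is $1$-Lipschitz in $x$. By (G2), and allowing for both signs, $w(\mathcal C_l)\leqslant2w(\mathcal C_{l-1})+C\sqrt{q\log K}$.
\end{proof}

For $T\in\R^{r\x K}$, define
\[
\gamma_{\mathcal V}(T)=\inf\Bigl\{\sum_j\|v_j\|:\ T\Pi=\sum_jv_jx_j^\T,\ x_j\in\mathcal C_L\Bigr\}.
\]
Let $\varphi_\Sigma$ be the density of a matrix with $K$ independent $\mathcal N(0,\Sigma)$ columns. The next lemma is a penalized version of the bound on the Wills functional by the Gaussian width \cite{Vitale}; see \cite{Mourtada} for its meaning in universal coding.

\begin{lemma}\label{lem:kernel}
Let $r,q\leqslant Cm$, $\Sigma\succeq cI_r$ and $\chi>0$. The function
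\[
p_{\Sigma,\mathcal V}(U)=\mathbf 1_{\|U\|\leqslant K^2}\,\sup_T\,\varphi_\Sigma(U-T)\,e^{-\chi\gamma_{\mathcal V}(T)^2}
\]
satisfies $\log\int p_{\Sigma,\mathcal V}\leqslant C(m^2+m/\chi)\log K$.
\end{lemma}
\begin{proof}
The density factorizes over $U(I-\Pi)$ and $U\Pi$. The first factor is at most $C^{rq}$, and is integrated over a ball of radius $K^2$ in dimension $rq$. It contributes at most $K^{Cm^2}$. With $\tilde T=\Sigma^{-1/2}T\Pi$, the second factor contributes at most
\[
\E\exp\sup_T\bigl[\langle\Xi,\tilde T\rangle-\tfrac12\|\tilde T\|^2-\chi\gamma_{\mathcal V}(T)^2\bigr].
\]
By (G3), this is at most $\exp\E\phi(\Xi)$, where
\[
\phi(\Xi)=\sup_T\bigl[\langle\Xi,\tilde T\rangle-\chi\gamma_{\mathcal V}(T)^2\bigr]\leqslant\frac C\chi\sup_{x\in\mathcal C_L}\|\Xi x\|^2.
\]
By (G2) and Lemma~\ref{lem:width}, $\E\phi(\Xi)\leqslant Cm\log K/\chi$.
\end{proof}

\subsection{Approximate collapse of all global minimizers}

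We now show that a minimizer with large $\Delta$ would compress the Gaussian matrix $G$. We describe the leading singular directions of each layer through a Gaussian test channel, as in rate--distortion theory \cite{Cover}. Lemma~\ref{lem:kernel} then removes the dependence of this description on the weights.

\begin{proposition}\label{prop:global}
Let $0<\eta\leqslant c$ and $K\geqslant C\eta^{-2}m^L\log K$. Outside an event of probability at most $e^{-\eta K}$, the following holds. If $G$ is regular, then for all $d\geqslant m$ and $\mu\leqslant\eta/m$, every global minimizer of \eqref{eq:E} has $\Delta\leqslant C\eta$.
\end{proposition}
\begin{proof}
\emph{Step 1: the type of a minimizer.} Consider a minimizer for a regular $G$, with biases as in Lemma~\ref{lem:basic}(i). Put $\rho=\lceil1+\Delta\rceil$. Then $\|W_l\|_2^2\leqslant2\rho$, and $\rho\leqslant Cm$ by \eqref{eq:budget}.

For $l<L$, let $r_l$ be the number of singular values $s_{l,i}$ of $W_l$ with $s_{l,i}^2>1/3$. Let $V_l\in\R^{d\x r_l}$ hold their right singular vectors, and set $W_l'=W_l(I-V_lV_l^\T)$. Then
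\[
r_l\leqslant Cm,\qquad\|W_l'\|_2^2\leqslant1/3,\qquad\|W_l'\|^2\leqslant2\rho,
\]
the last because $s^2\leqslant2(1-s)^2$ when $s^2\leqslant1/3$. Let $u_{l,i}$ be $\max(s_{l,i}^2,1/2)$ rounded up to a multiple of $1/K$. Set $t_l=2/5$ if $r_l\geqslant m$ and $t_l=1/3$ otherwise. With $\tau_0=1$ and $\tau_l=t_1\cdots t_l$, define
\[
D_l=\diag(\tau_l/u_{l,i})_{i\leqslant r_l},\qquad\Sigma_l=\tau_{l-1}I-D_l\succeq cI.
\]

For the last layer, obtain $B$ from $W_LW_L^\T$ by raising all eigenvalues below $1/4$ to $1/4$. Let $\Sigma^*=A(\tau_{L-1}B+2\mu I)A$, so that $cI\preceq\Sigma^*\preceq CmI$. Round the entries of $\Sigma^*+I/K$ to multiples of $K^{-2}$ and call the result $\Sigma_L$. Then $\Sigma^*\preceq\Sigma_L\preceq\Sigma^*+2I/K$, so
\begin{equation}\label{eq:det}
\log\det\Sigma_L\leqslant\log\det(A^2B)+m\log\tau_{L-1}+C\eta.
\end{equation}
The \emph{type} of the minimizer is $\omega=(\rho,\Sigma_1,\dots,\Sigma_L)$. Over all $G$, $d$ and $\mu$, there are at most $K^{Cm^2}\leqslant e^{\eta K}$ possible types.

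\emph{Step 2: an upper bound on a likelihood.} For a type $\omega$, use Lemma~\ref{lem:kernel} with $\chi=\eta/(\rho m^{L-1})$. Given matrices $\hat U_l\in\R^{r_l\x K}$, where $r_L=m$, let $\mathcal V_l$ be the span of $1_K$ and the rows of $\hat U_1,\dots,\hat U_{l-1}$. Define
\[
f_\omega(\hat U_L)=\int\prod_{l=1}^Lp_{\Sigma_l,\mathcal V_l}(\hat U_l)\,d\hat U_1\cdots d\hat U_{L-1}.
\]
Factors with $r_l=0$ are omitted. The integrand is measurable, since its logarithm is semialgebraic on its support. The function $f_\omega$ depends on the type only. Integrating in the order $\hat U_L,\dots,\hat U_1$ gives
\[
\log\int f_\omega\leqslant C\eta^{-1}\rho m^L\log K\leqslant\eta\rho K.
\]
By Markov's inequality and a union bound, with probability at least $1-e^{-\eta K}$,
\begin{equation}\label{eq:markov}
f_\omega(G)\leqslant e^{3\eta\rho K}\varphi_I(G)\quad\text{for every type }\omega.
\end{equation}
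From now on we fix a regular $G$ satisfying \eqref{eq:markov}, a minimizer, and its type $\omega$.

\emph{Step 3: a surrogate network of small complexity.} For arbitrary $\hat U_1,\dots,\hat U_{L-1}$, set $\hat X_0=0$ and, for $l<L$,
\begin{gather*}
\hat Z_l=W_lV_l\hat U_l+W_l'\hat X_{l-1}+b_l1_K^\T,\\
\hat X_l=\sigma(\hat Z_l),\qquad\hat M_l=\sigma(-\hat Z_l),\\
U_l=V_l^\T X_{l-1},\qquad T_l=V_l^\T\hat X_{l-1}.
\end{gather*}
Set also $T_L=AW_L\hat X_{L-1}+(Ab_L+\bar g)1_K^\T$ and $S=\sum_{l<L}\|M_l-\hat M_l\|^2$. We claim that
\begin{equation}\label{eq:penalty}
\sum_{l=1}^L\chi\gamma_{\mathcal V_l}(T_l)^2\leqslant C\eta\rho K+S/2.
\end{equation}

We first check that
\begin{equation}\label{eq:delta}
\rho^{L-1-j}\delta_j\leqslant C\rho^2m^{L-2}\qquad(1\leqslant j<L).
\end{equation}
For $L\geqslant3$, this follows from $\delta_j\leqslant\|Z_j^\circ\|^2\leqslant Cm\rho^j$ and $\rho\leqslant Cm$. For $L=2$, \eqref{eq:balance} and the identity $s^4=2s^2-1+(s^2-1)^2$, used for $i\leqslant m$, give
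\[
\|Z_1^\circ\|^2=\sum_is_{1,i}^4\leqslant\|H^\circ\|^2+\|W_1\|^2-m+C\rho^2.
\]
Also $\|W_2\|^2+\|X_1^\circ\|^2\geqslant2\langle W_2X_1^\circ,E\rangle=2m+2\langle R,E\rangle$. Hence $\delta_1\leqslant\mathcal E+C\rho^2\leqslant C\rho^2$.

Now fix $l$, and let $\Pi$ and $\mathcal C_j$ refer to $\mathcal V_l$. For $j<l$ we have $\hat Z_j\Pi=W_j'\hat X_{j-1}\Pi$. Since $\hat X_j=\hat Z_j+\hat M_j$ and $1_K\in\mathcal V_l$,
\[
\|\hat X_j\Pi\|\leqslant\|\hat X_{j-1}\Pi\|+\sqrt{K\delta_j}+\|M_j-\hat M_j\|.
\]
Set $\beta_0=0$ and $\beta_j^2=\|\hat X_j\Pi\|^2+2\rho\beta_{j-1}^2$. By induction, the rows of $\hat X_j\Pi$ can be written as $\theta_ix_i^\T$ with $x_i\in\mathcal C_j$ and $\sum_i\theta_i^2\leqslant\beta_j^2$. Indeed, let $z$ be a row of $\hat Z_j$ and $v$ the matching row of $W_j'$. Then $z\in\mathcal V_l+\|v\|\beta_{j-1}\mathcal C_{j-1}$ by Cauchy--Schwarz. By homogeneity of $\sigma$,
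\[
\Pi\sigma(z)\in\max\bigl(\|\Pi\sigma(z)\|,\|v\|\beta_{j-1}\bigr)\,\mathcal C_j,
\]
and summing the squared coefficients completes the induction.

Solving the two recursions and using \eqref{eq:delta},
\begin{align*}
\beta_{l-1}^2&\leqslant C\sum_{j<l}\rho^{L-1-j}\bigl(K\delta_j+\|M_j-\hat M_j\|^2\bigr)\\
&\leqslant Cm^{L-2}(K\rho^2+S).
\end{align*}
The matrices $V_l$ and $AW_L$ have squared norm at most $Cm$, so $\gamma_{\mathcal V_l}(T_l)^2\leqslant Cm\beta_{l-1}^2$. This proves \eqref{eq:penalty} for $\eta\leqslant c$.

\emph{Step 4: a lower bound on the likelihood.} Let $e_l=\|X_l-\hat X_l\|^2/\tau_l$, so that $e_0=\|H\|^2$. The two terms of
\[
Z_l-\hat Z_l=W_lV_l(U_l-\hat U_l)+W_l'(X_{l-1}-\hat X_{l-1})
\]
have orthogonal ranges, and $\|W_l'\|_2^2\leqslant t_l$. With \eqref{eq:firm} and $\tau_l\leqslant1$, this gives
\begin{align}
e_l+\|M_l-\hat M_l\|^2\leqslant{}&\|D_l^{-1/2}(U_l-\hat U_l)\|^2\nonumber\\
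&+e_{l-1}-\|U_l-T_l\|^2/\tau_{l-1}.\label{eq:step}
\end{align}
Since $\Sigma_l+D_l=\tau_{l-1}I$, Bayes' formula reads
\[
\varphi_{\Sigma_l}(\hat U_l-T_l)\,\varphi_{D_l}(U_l-\hat U_l)=\varphi_{\tau_{l-1}I}(U_l-T_l)\,\pi_l .
\]
Here $\pi_l$ is a Gaussian density in $\hat U_l$, with mean $U_l+D_l(T_l-U_l)/\tau_{l-1}$ and column covariance $D_l\Sigma_l/\tau_{l-1}\preceq D_l$. Together with \eqref{eq:step}, it gives
\begin{align*}
\varphi_{\Sigma_l}(\hat U_l-T_l)\geqslant{}&\pi_l\prod_{i\leqslant r_l}(t_l/u_{l,i})^{K/2}\\
&\times\exp\tfrac12\bigl(e_l-e_{l-1}+\|M_l-\hat M_l\|^2\bigr).
\end{align*}
For the last layer, $G-T_L=A[W_L(X_{L-1}-\hat X_{L-1})-\sqrt KR]$. The block matrix $\Sigma_L^{-1/2}A[\sqrt{\tau_{L-1}}W_L\ \ \sqrt{2\mu}I]$ is a contraction, so
\[
\|\Sigma_L^{-1/2}(G-T_L)\|^2\leqslant e_{L-1}+K\|R\|^2/(2\mu).
\]
Take $T=T_l$ in each supremum and multiply these bounds. The $e_l$ telescope, and the factor $e^{S/2}$ pays for the last term of \eqref{eq:penalty}. Regularity gives $\|G\|\leqslant K^2$. Thus, wherever $\|\hat U_l\|\leqslant K^2$ for all $l<L$, the integrand of $f_\omega(G)$ is at least $e^{-KJ/2-C\eta\rho K}\prod_{l<L}\pi_l$, where
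\[
J=\log\det(2\pi\Sigma_L)+\frac{\|H\|^2}K+\frac{\|R\|^2}{2\mu}+\sum_{l<L}\sum_{i\leqslant r_l}\log\frac{u_{l,i}}{t_l}.
\]

Each $T_l$ depends only on $\hat U_1,\dots,\hat U_{l-1}$, so $\prod_{l<L}\pi_l$ is a probability density. Under it, the first term on the right of \eqref{eq:step} has conditional mean at most $\|U_l-T_l\|^2/\tau_{l-1}+r_lK$. Hence $\E e_l\leqslant\E e_{l-1}+r_lK$ and $\E\|U_l-\hat U_l\|^2\leqslant CmK$.

By Lemma~\ref{lem:basic}(i), each entry of $Z_l$ is bounded by the range of its row. So $\|X_l\|^2\leqslant4K^2\|Z_l^\circ\|^2\leqslant CK^2m^L\leqslant CK^3$ for $1\leqslant l<L$, while $\|X_0\|^2\leqslant CmK$. It follows that $\E\|\hat U_l\|^2\leqslant CK^3$, and all the constraints $\|\hat U_l\|\leqslant K^2$ hold with probability at least $1/2$. Therefore
\begin{equation}\label{eq:lower}
f_\omega(G)\geqslant\tfrac12e^{-KJ/2-C\eta\rho K}.
\end{equation}

\emph{Step 5: comparison.} We have $\|G\|^2/K\geqslant\tr A^2\geqslant m+\log\det A^2$. So \eqref{eq:markov} and \eqref{eq:lower} give $J\geqslant m+\log\det(2\pi A^2)-C\eta\rho$. Insert \eqref{eq:budget} and \eqref{eq:det}, and undo the rounding of the $u_{l,i}$ at a cost of $Cm/K$. We obtain $\sum_{l=1}^Lg_l\leqslant C\eta\rho$, where
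\[
g_L=\sum_{i\leqslant m}\bigl[s_i(W_L)^2-1-\log\max(s_i(W_L)^2,\tfrac14)\bigr]
\]
and, for $l<L$,
\begin{align*}
g_l={}&\sum_{i\leqslant r_l}\bigl[s_{l,i}^2-1-\log\max(s_{l,i}^2,\tfrac12)\bigr]\\
&+\sum_{i>r_l}s_{l,i}^2+(r_l-m)(1+\log t_l).
\end{align*}
Each bracket is at least $c(s-1)^2$, where $s$ is its singular value. This follows from $s^2-1-\log s^2\geqslant(s-1)^2$, $\log4>1$ and $\frac13+\log2>1$. Since $\frac13<\frac1e<\frac25$, the choice of $t_l$ makes the last term at least $c|r_l-m|$. Hence $g_l\geqslant c\dist(W_l)^2$ for every $l$. We conclude that $\Delta\leqslant C\eta(\Delta+2)$, which gives $\Delta\leqslant C\eta$ for $\eta\leqslant c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The matrix $\sqrt KG^\circ$ has the singular values of a standard Gaussian $m\x(K-1)$ matrix. By (G1), $G$ is regular with probability at least $1-e^{-cK}$ when $C_0$ is large.

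Take $\eta_1$ from Proposition~\ref{prop:local}. For regular $G$ and a set $\mathcal I$ of at most $\nu K$ columns,
\[
\|E_{\mathcal I}\|_2\leqslant2\|G_{\mathcal I}\|_2/\sqrt K+6\sqrt\nu .
\]
Apply (G1) with $t=\eta_1\sqrt K/4$ to each of the at most $(e/\nu)^{\nu K}$ such sets. For $\nu$ small in terms of $\eta_1$ and $C_0$ large, $E$ is $(\eta_1,\nu)$-spread with probability at least $1-e^{-cK}$.

This fixes $\Delta_0$. Choose $\eta$ so that the bound of Proposition~\ref{prop:global} is at most $\Delta_0$, then $C_0$ large and $c_0$ small. With probability at least $1-e^{-c_0K}$, Proposition~\ref{prop:local} applies to every global minimizer. This gives $\mathcal{DNC}2$ and $\mathcal{DNC}3'$ for $n=1$.

It also gives $H=\sqrt K(W_L\cdots W_1)^\T E$, so the weights determine the features. For general $n$, Lemma~\ref{lem:basic}(ii) lets us apply this to any choice of one sample per class. All choices give the same matrix, which is $\mathcal{DNC}1$.
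\end{proof}

\section{Conclusion}

In the deep ReLU UFM with MSE loss and unregularized biases, the class encoding decides whether DNC is optimal. Up to logarithmic factors, $L$ wide layers can collapse $K$ classes in $K^{1/L}$ dimensions and no more. Random tight encodings reach this dimension, one-hot labels exceed it when $K$ is large, and orthogonal binary codes fail at large depth because pairs of bits can be compressed.

Several questions remain. Our positive result assumes balanced classes and $\lambda\leqslant c_0/m$, and we do not know whether a constant $\lambda$ is enough. The exact logarithmic factor and explicit encodings near the threshold are open. The results concern global minimizers, and do not say which solutions gradient methods reach.

\end{document}
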